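# Augmented Lagrangian algorithms with a fixed penalty parameter for equality constraints that lose derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study augmented Lagrangian algorithms for nonconvex equality constrained problems in Hilbert spaces. The derivative of the constraint need not be surjective, and no Lagrange multiplier need exist in the space in which the constraint is penalized. Near a solution satisfying a second-order condition, we prove strong convergence with a fixed, sufficiently small penalty parameter, given a suitable first iterate and descent in the inner iterations. The deciding quantity is the product of two moduli, which measure the curvature of the constraint and the growth of approximate multipliers. Convergence holds if this product tends to zero. If two moduli with natural monotonicity properties have an unbounded product, there is a polynomial problem obeying them on which the classical method breaks down for every fixed penalty parameter. For the class of constraints that map into $H^a$ and whose derivative has a right inverse on $H^b$, the exact threshold is a multiplier in $H^{-a^2/b}$. The convergence theory includes rates, an accelerated update and successively refined discretizations.

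**Key words:** Nonlinear optimization, infinite-dimensional optimization, augmented Lagrangian methods, loss of derivatives, irregular multipliers, discrete approximations

## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces, and let $f:X\to\mathbb R$ and $c:X\to Y$ be smooth. We seek a local solution $x_*$ of

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0. \tag{1.1}$$

The method of multipliers computes a local minimizer $x_k$ of $\Phi(\cdot,\lambda_k,\mu)$, where

$$\Phi(x,\lambda,\mu)=f(x)+\langle\lambda,c(x)\rangle+\frac1{2\mu}\|c(x)\|^2,$$

and then sets

$$\lambda_{k+1}=\lambda_k+c(x_k)/\mu. \tag{1.2}$$

Its advantage over the penalty method is that $\mu$ need not tend to zero, so the subproblems stay well conditioned.

Sachs and Sartenaer [20], building on [4], establish this advantage in Hilbert space for an algorithm that allows the discretization to be refined during the iteration. They assume that the Karush-Kuhn-Tucker operator is invertible, so that $c'(x_*)$ is onto $Y$. The local theories in [9] and [12] also rest on a constraint qualification in $Y$.

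This assumption often fails for the usual choice $Y=L^2$. The range of $c'(x_*)$ may consist of smoother functions, and the multiplier may be a distribution. For hyperbolic state equations there is a further difficulty, familiar from the Nash-Moser theorem: the linearized constraint is solved with a loss of derivatives. We ask when a fixed penalty parameter suffices for such problems, regarding the norm of $Y$ as given.

In finite dimensions, local convergence is known without a constraint qualification, provided that a multiplier exists and $\lambda_0$ is close to it [5, 10, 19]. For convex problems the multiplier can be dispensed with [1, 6, 15]. Nonconvex problems with irregular multipliers are treated in [3, 13, 14], but these results do not bound the penalty parameter. Indeed, for the safeguarded method of [13], such a bound forces every limit point to have a multiplier in the penalty space [13, Theorem 6.3].

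The difficulty is that, in the absence of a multiplier in $Y$, convergence with fixed $\mu$ forces $\|\lambda_k\|\to\infty$. The Hessian of $\Phi$ contains the term $\langle\lambda_k,c''(x)\rangle$, which may then destroy the local minimizers of the subproblems.

We introduce a modulus $\theta(t)$ that compares $c''$ with $c'(x_*)$, and a modulus $K(t)$ for the size of approximate multipliers. Under a second-order condition, $\theta(t)K(t)\to0$ implies local convergence with fixed $\mu$ (Theorem 4.5). For classes of problems described by such moduli, an unbounded product cannot be allowed (Theorem 4.8). In a Hilbert scale this gives the threshold $a^2/b$ of the abstract. To our knowledge, neither the criterion nor the threshold was known.

Several tools are borrowed. The interpretation of (1.2) as a dual proximal iteration, and its localization to nonconvex problems, are due to Rockafellar [18, 19]. The estimates for convex iterations in Lemma 4.4 and the extrapolation follow the ideas of Nesterov [17] and Güler [7]. The modulus $K$ is a variant of the distance functions of regularization theory [8], and the special case $\theta(t)=O(1/t)$ is related to range invariance conditions [11]. The new step is to show that the unbounded multiplier estimates never leave the region in which local duality is valid.

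Notation and assumptions are collected in §2, and the algorithm is stated in §3. Section 4 contains the convergence analysis and the sharpness results. Discretization and an optimal control problem are treated in §5. Two longer proofs are deferred to the appendix.

## 2 The problem and notation

**AS1:** The maps $f$ and $c$ are twice continuously Fréchet-differentiable. The point $x_*$ is feasible, and $f''$ and $c''$ are bounded on the closed ball $\mathcal B$ with centre $x_*$ and radius $\rho>0$.

We write $\ell(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$ and

$$f_*=f(x_*),\qquad B=c'(x_*),\qquad R(\lambda)=\nabla f(x_*)+B^*\lambda .$$

The effect of $\lambda\in Y$ on the Hessian of the Lagrangian is measured by the continuous seminorm

$$[\lambda]=\sup_{x\in\mathcal B}\|\nabla_{xx}\langle\lambda,c(x)\rangle\|.$$

For $t\ge1$, let $\theta(t)$ be the smallest number such that

$$[\lambda]\le\theta(t)\big(\|\lambda\|+t\|B^*\lambda\|\big)\quad\text{for all }\lambda\in Y. \tag{2.1}$$

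This function is bounded and nonincreasing. If $B$ is surjective, then $\theta(t)=O(1/t)$.

We replace the Lagrange multiplier by a family of approximations. Here $\lambda_0\in Y$ is the initial estimate used by the algorithm.

**AS2:** There are vectors $\xi_t\in Y$, $t\ge1$, and a function $K$ with $\inf K>0$ and $\lim_{t\to\infty}K(t)/t=0$, such that

$$\|\xi_t-\lambda_0\|+t\|R(\xi_t)\|\le K(t).$$

**AS3:** There are constants $\kappa\ge0$ and $\nu,M>0$ such that $L(x,\lambda)=\ell(x,\lambda)+\frac\kappa2\|c(x)\|^2$ satisfies

$$2\nu I\preceq\nabla_{xx}L(x,\xi_t)\preceq(M-\nu)I$$

for all $x\in\mathcal B$ and all sufficiently large $t$.

Note that $L(x_*,\lambda)=f_*$ and $\nabla_xL(x_*,\lambda)=R(\lambda)$. Letting $t\to\infty$ therefore gives $f(x)\ge f_*+\nu\|x-x_*\|^2$ for every feasible $x\in\mathcal B$. In §4.3 we derive AS2 and AS3 from conditions of a more familiar form.

## 3 Description of the algorithm

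The algorithm of [20] keeps $\mu$ fixed only while $\|c(x_k)\|$ obeys a geometrically decreasing bound. If it does so forever, $\lambda_k$ converges in $Y$, and every limit point has a multiplier in $Y$. We therefore need a weaker test, and monitor the sum of the squared constraint violations.

We retain the two relaxations of [20], namely a zone in which either decision is permitted and an inexact multiplier update. The parameter $p$ selects the classical update ($p=\frac12$) or an accelerated one ($p=1$).

**Algorithm ALSUM**

**Step 0 [Initialization].** Choose $\lambda_0\in Y$, $\mu,\tau\in(0,1)$, $0<\gamma_1<1<\gamma_2$ and $p\in\{\frac12,1\}$. Set $y_0=\lambda_0$ and $k=0$.

**Step 1 [Inner iteration].** With $\omega_k=\mu/(k+1)^3$, find $x_k\in X$ such that

$$\|\nabla_x\Phi(x_k,\lambda_k,\mu)\|\le\omega_k. \tag{3.1}$$

**Step 2 [Updates].** Let $v_k=\sum_{i=0}^k\|c(x_i)\|^2$. Go to Step 2a if $v_k\le\gamma_1\mu$, to Step 2b if $v_k\ge\gamma_2\mu$, and to either of them otherwise.

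**Step 2a [Multiplier update].** Choose $e_k\in Y$ with $\|e_k\|\le\omega_k$. If $p=\frac12$, set

$$\lambda_{k+1}=\lambda_k+\frac{c(x_k)}\mu+e_k.$$

If $p=1$, set

$$y_{k+1}=\lambda_k+\frac{c(x_k)}{2\mu}+e_k,\qquad \lambda_{k+1}=y_{k+1}+\frac k{k+3}(y_{k+1}-y_k).$$

Increase $k$ by one and return to Step 1.

**Step 2b [Penalty reduction].** Replace $\mu$ by $\tau\mu$, reset $k$ to zero, and return to Step 1 with the original $\lambda_0$ and $y_0$.

The iterations performed with one value of $\mu$ form a *cycle*. We omit a stopping test, since we study infinite runs.

## 4 Convergence analysis for Algorithm ALSUM

### 4.1 Global convergence analysis

We first check that the weaker test still leads to stationary points.

**Theorem 4.1** *Let $f$ and $c$ be continuously differentiable. If there are finitely many cycles, let $\hat x$ be a limit point of the iterates of the last one. Otherwise, let $\hat x$ be a limit point of the first iterates of the cycles. Then $c(\hat x)=0$ in the first case, and $c'(\hat x)^*c(\hat x)=0$ in the second.*

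*Suppose in addition that $c$ is continuously differentiable into a Hilbert space $W\hookrightarrow Y$, and that $c'(\hat x)$ is onto $W$. Then $\hat x$ is a Karush-Kuhn-Tucker point with a multiplier in $W^*$.*

**Proof.** In the first case $\sum_k\|c(x_k)\|^2\le\gamma_2\mu$. In the second, multiply (3.1) for $k=0$ by $\mu$ and let $\mu\to0$.

Under the additional assumption, $c(\hat x)$ lies in the range of $c'(\hat x)$ and is orthogonal to it, so it vanishes. Moreover, $\|\lambda\|_{W^*}\le C\|c'(x)^*\lambda\|$ for $x$ near $\hat x$. By (3.1), the vectors $\lambda_k+c(x_k)/\mu$ are thus bounded in $W^*$ along the subsequence considered. Any weak limit point of them is a multiplier. ∎

### 4.2 Asymptotic convergence analysis

A local result needs a condition that prevents the inner iteration from jumping to a distant stationary point.

**AS4:** For $k\ge1$, the point $x=x_k$ satisfies

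$$\Phi(x,\lambda_k,\mu)\le\Phi(x_{k-1},\lambda_k,\mu)+\omega_k^2. \tag{4.1}$$

Furthermore, either $x_k\in\mathcal B$, or $x_k$ is joined to $x_{k-1}$ by a continuous path on which (4.1) holds.

We say that a cycle *starts well* if

$$x_0\in\mathcal B\quad\text{and}\quad\Phi(x_0,\lambda_0,\mu)\le f_*+\mu^2. \tag{4.2}$$

Since $\Phi(x_*,\lambda_0,\mu)=f_*$, this holds if $x_0$ minimizes the first subproblem over $\mathcal B$ to within $\mu^2$. Section 5.1 shows that gradient steps from a point near $x_*$ fulfil both AS4 and (4.2).

Throughout this subsection AS1–AS3 hold, and $C,C_1,C_2$ denote constants that depend only on $\nu$ and $M$. We put

$$\sigma=\frac1\mu-\kappa,\qquad N_k=(k+1)^p,\qquad t_k=\frac{N_k}{\sqrt\mu}.$$

We take $\mu$ so small that $\kappa\mu\le\frac13$ and that AS3 applies for all $t\ge t_0$. Thus $\frac23\le\sigma\mu\le1$. With $\zeta=\zeta(x,\lambda)=\lambda+\sigma c(x)$, direct computation gives, for every $\xi\in Y$,

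$$\Phi(x,\lambda,\mu)=L(x,\xi)-\frac{\|\xi-\lambda\|^2}{2\sigma}+\frac{\|\xi-\zeta\|^2}{2\sigma},\qquad \nabla_x\Phi(x,\lambda,\mu)=\nabla_xL(x,\zeta). \tag{4.3}$$

Call $\xi$ *convexifying* if $\nu I\preceq\nabla_{xx}L(\cdot,\xi)\preceq MI$ on $\mathcal B$. By AS3, this is the case whenever $[\xi-\xi_t]\le\nu$ for some $t\ge t_0$.

We also define

$$g(\xi)=f_*-\inf_{x\in\mathcal B}L(x,\xi),\qquad h(\lambda)=\min_{\xi\in Y}\Big\{\sigma g(\xi)+\tfrac12\|\xi-\lambda\|^2\Big\}.$$

The function $g$ is nonnegative, convex and continuous on all of $Y$. Hence the Moreau envelope $h$ is nonnegative and convex, $\nabla h$ is 1-Lipschitz, and the minimum is attained at $\lambda-\nabla h(\lambda)$ [2, Chapter 12]. If $\xi$ is convexifying, then

$$h(\xi)\le\sigma g(\xi)\le\frac{\sigma}{2\nu}\|R(\xi)\|^2. \tag{4.4}$$

The first lemma shows that an inner iteration approximately evaluates $\nabla h$, provided that $\zeta$ is convexifying.

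**Lemma 4.2** *Let $x\in\mathcal B$, let $\|\nabla_x\Phi(x,\lambda,\mu)\|\le\omega$, and suppose that $\zeta=\zeta(x,\lambda)$ is convexifying. Then*

$$\|\sigma c(x)+\nabla h(\lambda)\|\le\omega\sqrt{\sigma/\nu}, \tag{4.5}$$

$$\|x-x_*\|+\|R(\zeta)\|\le C\big(\sqrt{\mu h(\lambda)}+\omega\big), \tag{4.6}$$

*and, for all $u\in\mathcal B$,*

$$\Phi(u,\lambda,\mu)\ge\Phi(x,\lambda,\mu)-\omega\|u-x\|+\tfrac\nu2\|u-x\|^2. \tag{4.7}$$

**Proof.** Strong convexity gives

$$L(u,\zeta)\ge L(x,\zeta)-\omega\|u-x\|+\tfrac\nu2\|u-x\|^2,\qquad u\in\mathcal B. \tag{4.8}$$

Applying (4.3) at $u$ and at $x$, both times with $\xi=\zeta(x,\lambda)$, yields (4.7).

Let $H(\xi)=\sigma g(\xi)+\frac12\|\xi-\lambda\|^2$ and $G=\sigma(f_*-\Phi(x,\lambda,\mu))$. By (4.3),

$$\sigma(f_*-L(x,\xi))+\tfrac12\|\xi-\lambda\|^2=G+\tfrac12\|\xi-\zeta\|^2. \tag{4.9}$$

It follows that $H(\xi)\ge G+\frac12\|\xi-\zeta\|^2$ for all $\xi$, while (4.8) gives $H(\zeta)\le G+\sigma\omega^2/(2\nu)$. Choosing $\xi=\lambda-\nabla h(\lambda)$, we obtain

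$$G+\tfrac12\|\sigma c(x)+\nabla h(\lambda)\|^2\le h(\lambda)\le G+\frac{\sigma\omega^2}{2\nu},$$

which proves (4.5).

Finally, (4.9) with $\xi=\zeta$ shows that $\sigma(f_*-L(x,\zeta))\le G\le h(\lambda)$. Put $d=\|x-x_*\|$. Then (4.8) with $u=x_*$ gives $\frac\nu2d^2-\omega d\le h(\lambda)/\sigma$. Together with $\|R(\zeta)\|\le\omega+Md$, this proves (4.6). ∎

The second lemma passes the convexifying property from one estimate to the next. It requires no bound on $\|\lambda\|$.

**Lemma 4.3** *There is a constant $C_1$ with the following property. Let $\lambda,\xi\in Y$ and $\Delta>0$ satisfy*

$$[\xi-\xi_t]\le\nu/2\ \text{ for some }t\ge t_0,\qquad\|\lambda-\xi\|+t_0\|R(\xi)\|\le\Delta. \tag{4.10}$$

*If $x\in\mathcal B$ and $\Phi(x,\lambda,\mu)\le f_*+\mu\Delta^2$, then $\|x-x_*\|\le C_1\sqrt\mu\,\Delta$. If in addition $\|\nabla_x\Phi(x,\lambda,\mu)\|\le\sqrt\mu\,\Delta$ and $C_1\theta(t_0)\Delta\le1$, then $\zeta(x,\lambda)$ is convexifying.*

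**Proof.** Put $d=\|x-x_*\|$ and $e=\zeta(x,\lambda)-\xi$. As $\xi$ is convexifying, (4.3) gives, for any $x\in\mathcal B$,

$$\Phi(x,\lambda,\mu)\ge f_*-\sqrt\mu\,\Delta d+\frac\nu2d^2-\frac{\Delta^2}{2\sigma}+\frac{\|e\|^2}{2\sigma}. \tag{4.11}$$

The assumed bound on $\Phi$ therefore implies $d\le C\sqrt\mu\,\Delta$ and $\|e\|\le C\Delta$.

Next, $c'(x)^*e=\nabla_x\Phi(x,\lambda,\mu)-\nabla_xL(x,\xi)$, and $\|(c'(x)-B)^*e\|\le[e]\,d$ by the mean value inequality. Consequently

$$\|B^*e\|\le\|\nabla_x\Phi(x,\lambda,\mu)\|+\|R(\xi)\|+Md+[e]\,d. \tag{4.12}$$

Under the additional hypotheses, $t_0\|B^*e\|\le C\Delta(1+[e])$, and (2.1) yields

$$[e]\le C\theta(t_0)\Delta\,(1+[e]).$$

For $C_1$ large enough we have $C\theta(t_0)\Delta\le\nu/(2+\nu)$. Then $[e]\le\nu/2$, and so $[\zeta(x,\lambda)-\xi_t]\le\nu$. ∎

The third lemma concerns convex functions only, and does not assume that a minimizer exists. It is proved in Appendix A.

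**Lemma 4.4** *Let $h\ge0$ be convex with a 1-Lipschitz gradient, and let $\|w_i\|\le\delta(i+1)^{-3}$. For $0\le i\le m$, suppose that either*

- *$p=\frac12$, $\alpha\in[1,\frac32]$ and $\lambda_{i+1}=\lambda_i-\alpha\nabla h(\lambda_i)+w_i$; or*
- *$p=1$, $\alpha\in[\frac12,\frac34]$, $y_0=\lambda_0$, $y_{i+1}=\lambda_i-\alpha\nabla h(\lambda_i)+w_i$ and $\lambda_{i+1}=y_{i+1}+\frac i{i+3}(y_{i+1}-y_i)$.*

*Then, for all $\xi\in Y$ and $0\le k\le m$,*

$$\|\lambda_k-\xi\|+N_k\Big(\sqrt{h(\lambda_m)}+\|\lambda_{m+1}-\lambda_m\|+\Big(\sum_{i=k}^m\|\nabla h(\lambda_i)\|^2\Big)^{1/2}\Big)\le C_0\Big(\|\lambda_0-\xi\|+N_k\sqrt{h(\xi)}+\delta\Big),$$

*where $C_0$ is an absolute constant.*

We can now prove the main result.

**Theorem 4.5** *There are constants $\varepsilon_*,C_*>0$, depending only on $\nu$ and $M$, with the following property. Suppose that AS1–AS4 hold and that*

$$\limsup_{t\to\infty}\theta(t)K(t)<\varepsilon_*. \tag{4.13}$$

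*Then there is $\mu_*>0$, independent of the run, such that every cycle with $\mu\le\mu_*$ that starts well satisfies the following.*

*(i) The cycle never ends, and for all $k$*

$$\|x_k-x_*\|+\Big(\frac1\mu\sum_{i\ge k}\|c(x_i)\|^2\Big)^{1/2}\le C_*\frac{K(t_k)}{t_k},\qquad t_k=\frac{(k+1)^p}{\sqrt\mu}.$$

*In particular, $x_k\to x_*$.*

*(ii) Each function $\Phi(\cdot,\lambda_k,\mu)$ has a unique minimizer over $\mathcal B$, and this minimizer is an interior point.*

*(iii) There is a ball around $x_*$ on which, for all sufficiently large $k$,*

$$\nu I\preceq\nabla_{xx}\Phi(\cdot,\lambda_k,\mu)\preceq\big(M+(\|B\|+1)^2/\mu\big)I.$$

**Proof.** Write $K_0=K(t_0)$ and $\zeta_k=\zeta(x_k,\lambda_k)$. For $\mu_*$ small we have $\sqrt\mu\le\inf K$ and $\theta(t)K(t)\le\varepsilon_*$ for all $t\ge t_0$. By AS2, we can also make $\sqrt\mu K_0=K(t_0)/t_0$ as small as we wish. We prove the following statement by induction.

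$(\mathrm H_m)$: *The cycle reaches $x_m$, and for every $i\le m$ we have $x_i\in\mathcal B$ and $\zeta_i$ convexifying.*

For $m=0$, apply Lemma 4.3 with $\lambda=\lambda_0$, $\xi=\xi_{t_0}$ and $\Delta=K_0$. Its hypotheses follow from AS2, (3.1) and (4.2), provided that $C_1\varepsilon_*\le1$.

*Estimates implied by $(\mathrm H_m)$.* Let $\lambda_{m+1}$ be any vector that Step 2a could produce. Set $\alpha=1/(\sigma\mu)$ if $p=\frac12$, and $\alpha=1/(2\sigma\mu)$ if $p=1$. The updates then have the form of Lemma 4.4 with

$$w_i=\alpha\big(\sigma c(x_i)+\nabla h(\lambda_i)\big)+e_i,$$

and (4.5) allows $\delta=C\sqrt\mu$. Take $\xi=\xi_{t_k}$ in that lemma. By (4.4) and AS2, its right-hand side is at most $CK(t_k)$. Using (4.5) once more, we obtain for $0\le k\le m$

$$\|\lambda_k-\xi_{t_k}\|+N_k\Big(\sqrt{h(\lambda_m)}+\|\lambda_{m+1}-\lambda_m\|+\sigma\Big(\sum_{i=k}^m\|c(x_i)\|^2\Big)^{1/2}\Big)\le CK(t_k). \tag{4.14}$$

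The case $k=m$ and (4.6) give

$$t_m\big(\|x_m-x_*\|+\|R(\zeta_m)\|\big)\le CK(t_m). \tag{4.15}$$

Since $B^*(\zeta_m-\xi_{t_m})=R(\zeta_m)-R(\xi_{t_m})$, it follows that

$$\|\zeta_m-\xi_{t_m}\|+t_m\|B^*(\zeta_m-\xi_{t_m})\|\le CK(t_m). \tag{4.16}$$

By (2.1), we can therefore choose $\varepsilon_*$ so that

$$[\zeta_m-\xi_{t_m}]\le C\theta(t_m)K(t_m)\le\nu/2. \tag{4.17}$$

*The induction step.* The case $k=0$ of (4.14) gives $v_m\le C\mu^2K_0^2$. This is at most $\gamma_1\mu$ for $\mu_*$ small, so Step 2a is executed. The same case and (4.6) give

$$\|\lambda_{m+1}-\zeta_m\|+t_0\|R(\zeta_m)\|\le CK_0.$$

Using also (4.7) with $u=x_*$, we find

$$\Phi(x_m,\lambda_{m+1},\mu)=\Phi(x_m,\lambda_m,\mu)+\langle\lambda_{m+1}-\lambda_m,c(x_m)\rangle\le f_*+C\mu K_0^2.$$

Hence there is $C_2\ge1$ such that, with $\Delta=C_2K_0$, condition (4.10) holds for $\lambda=\lambda_{m+1}$ and $\xi=\zeta_m$, and

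$$\Phi(x_m,\lambda_{m+1},\mu)+\omega_{m+1}^2\le f_*+\mu\Delta^2. \tag{4.18}$$

The constant $C_2$ does not depend on $m$, because only the qualitative statement $(\mathrm H_m)$ was used. We decrease $\varepsilon_*$ and $\mu_*$ so that

$$C_1\theta(t_0)\Delta\le1,\qquad C_1\sqrt\mu\,\Delta<\rho. \tag{4.19}$$

By Lemma 4.3, no boundary point of $\mathcal B$ satisfies (4.1) for $k=m+1$. Thus $x_{m+1}\in\mathcal B$ under either alternative in AS4. The second part of Lemma 4.3 shows that $\zeta_{m+1}$ is convexifying. This completes the induction, and (i) follows from (4.14) and (4.15).

*Proof of (ii).* For each $k$, we have seen that (4.10) holds with $\lambda=\lambda_k$, this $\Delta$ and a suitable $\xi$. The infimum of $\Phi(\cdot,\lambda_k,\mu)$ over $\mathcal B$ is finite and at most $f_*$. By Lemma 4.3 and (4.19), minimizing sequences eventually stay away from the boundary. Ekeland's variational principle thus provides a minimizing sequence whose gradients tend to zero. By Lemma 4.3, (4.7) applies at its late members, so it is a Cauchy sequence. Its limit is an interior minimizer. Lemma 4.3 applies there too, and (4.7) with $\omega=0$ gives uniqueness.

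*Proof of (iii).* We have

$$\nabla_{xx}\Phi(x,\lambda_k,\mu)=\nabla_{xx}L(x,\zeta(x,\lambda_k))+\sigma c'(x)^*c'(x). \tag{4.20}$$

By (4.17), $[\zeta(x,\lambda_k)-\xi_{t_k}]\le\nu/2+\sigma[c(x)-c(x_k)]$. This is at most $\nu$ when $x$ and $x_k$ are close to $x_*$, and we may then also assume $\|c'(x)\|\le\|B\|+1$. ∎

The minimizers in (ii) satisfy (3.1), AS4 and (4.2), and their existence for $k=0$ does not depend on (4.2). The theorem therefore covers the classical method (1.2) with exact minimization over $\mathcal B$. It also gives a counterpart of [20, Theorem 4.7].

**Corollary 4.6** *Let AS1–AS4 and (4.13) hold. The penalty parameter of Algorithm ALSUM is bounded away from zero in each of the following cases.*

*(a) In every cycle with sufficiently small $\mu$, the point $x_0$ minimizes $\Phi(\cdot,\lambda_0,\mu)$ over $\mathcal B$ to within $\mu^2$.*

*(b) The iterates converge to $x_*$, and $[\lambda]\le C'\|B^*\lambda\|$ for some $C'$ and all $\lambda\in Y$. In this case (4.13) holds automatically.*

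**Proof.** Suppose that $\mu\to0$. In case (a), some cycle with $\mu\le\mu_*$ starts well and hence never ends, a contradiction.

In case (b), $\theta(t)\le C'/t$, which gives (4.13). Apply (4.12) at $x_0$ with $\xi=\xi_{t_0}$. Then

$$[e]\le C'\big(\mu+\sqrt\mu K_0+(M+[e])\|x_0-x_*\|\big),$$

so $[e]\le\nu$ in all late cycles. Thus $(\mathrm H_0)$ holds, which was the only use of (4.2). We reach the same contradiction. ∎

Suppose, at the other extreme, that nothing is known about $B$, but that a multiplier $\lambda_*\in Y$ exists with $\nabla_{xx}\ell(x_*,\lambda_*)+\kappa B^*B$ coercive. We may then take $\xi_t=\lambda_*$ and a constant $K$. Since $\theta$ is bounded, (4.13) holds when $\lambda_0$ is close to $\lambda_*$. The next subsection treats the range between these two situations.

### 4.3 Constraints that lose derivatives

Let $A\succeq I$ be a self-adjoint operator in $Y$. Let $H^s$, $s\in\mathbb R$, be the Hilbert scale with norms $\|y\|_s=\|A^sy\|$, so that $H^0=Y$ and $H^{-s}$ is dual to $H^s$. We fix $0<r\le a\le b$.

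**AS5:** The map $c$ is twice continuously differentiable from $X$ into $H^a$, and the range of $B$ contains $H^b$.

**AS6:** There is $\lambda_*\in H^{-r}$ with $\nabla_x\ell(x_*,\lambda_*)=0$, and $\nabla_{xx}\ell(x_*,\lambda_*)+\kappa B^*B$ is coercive for some $\kappa\ge0$.

The difference $b-a$ is the loss of derivatives.

If the quadratic form $Q$ of $\nabla_{xx}\ell(x_*,\lambda_*)$ is the sum of a coercive and a compact form, the second part of AS6 just says that $Q$ is positive on $\ker B\setminus\{0\}$. To see that positivity suffices, suppose that there are unit vectors with $Q(u_n)+n\|Bu_n\|^2\le1/n$. Any weak limit point $u$ satisfies $Bu=0$ and $Q(u)\le0$, so $u=0$. But then $\liminf Q(u_n)>0$, a contradiction.

**Theorem 4.7** *Let AS1, AS5 and AS6 hold with*

$$r\le a^2/b,$$

*and let $\lambda_0\in Y$ be arbitrary. If $\rho$ is small enough, then AS2 and AS3 hold with $\theta(t)K(t)\to0$. Hence, under AS4, Theorem 4.5 applies, and every cycle with $\mu\le\mu_*$ that starts well satisfies*

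$$\|x_k-x_*\|=o\big(k^{-p(1-r/a)}\big),\qquad\|\lambda_k-\lambda_*\|_{-a}\to0.$$

**Proof.** Here $C'$ denotes constants that depend on the problem. For small $\rho$, AS5 gives $[\lambda]\le C'\|\lambda\|_{-a}$. By the closed graph theorem, the minimum norm solution of $Bu=y$ depends boundedly on $y\in H^b$. By duality, $\|\lambda\|_{-b}\le C'\|B^*\lambda\|$. Interpolation then yields

$$\|\lambda\|_{-a}\le\|\lambda\|^{1-a/b}\|\lambda\|_{-b}^{a/b}\le C't^{-a/b}\big(\|\lambda\|+t\|B^*\lambda\|\big). \tag{4.21}$$

Thus $\theta(t)=O(t^{-a/b})$.

Let $\xi_t$ be the spectral projection of $\lambda_*$ associated with $A$ and the interval $[1,t^{1/a}]$. Since $r>0$, dominated convergence gives $\|\xi_t\|=o(t^{r/a})$ and $\|\xi_t-\lambda_*\|_{-r}\to0$. Moreover,

$$t\|R(\xi_t)\|\le C't\|\xi_t-\lambda_*\|_{-a}\le C't^{r/a}\|\xi_t-\lambda_*\|_{-r}.$$

So AS2 holds with $K(t)=o(t^{r/a})$, and $\theta(t)K(t)=o(t^{r/a-a/b})$ tends to zero.

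The operator $\nabla_{xx}L(x,\lambda)$ depends continuously on $(x,\lambda)\in X\times H^{-a}$ and is coercive at $(x_*,\lambda_*)$. This gives AS3 for small $\rho$.

The rate follows from Theorem 4.5(i). Finally, (4.16) and (4.21) show that $\|\zeta_k-\xi_{t_k}\|_{-a}\to0$, while $\zeta_k-\lambda_k=\sigma c(x_k)\to0$. ∎

### 4.4 Sharpness of the criterion

We say that the classical method *breaks down* on a problem if, for every $\mu>0$ and every $\lambda_0\in Y$, there is no infinite sequence that satisfies (1.2) with each $x_k$ a local minimizer of $\Phi(\cdot,\lambda_k,\mu)$. Every run then reaches a subproblem that has no local minimizer anywhere in $X$.

**Theorem 4.8**

*(i) Let $\hat\theta$ and $\hat K$ be positive functions on $[1,\infty)$. Suppose that $\hat\theta(t)$ and $\hat K(t)/t$ are nonincreasing, that $t\hat\theta(t)$ and $\hat K(t)$ are nondecreasing, and that $\hat K(t)/t\to0$. If*

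$$\limsup_{t\to\infty}\hat\theta(t)\hat K(t)=\infty,$$

*then the classical method breaks down on some problem that satisfies AS1–AS3 with $\theta\le\hat\theta$ and $K=\|\lambda_0\|+4\hat K$.*

*(ii) Let $0<a<b$ and $a^2/b<r\le a$. Then there are a Hilbert scale and a problem satisfying AS1, AS5 and AS6 on which the classical method breaks down.*

*In both cases $f$ is a polynomial of degree four, $c$ is a polynomial of degree two, and $\kappa=0$.*

The proof is in Appendix B. Its mechanism is that the iteration, while approaching a large but harmless component of the multiplier, temporarily produces a second component of comparable size. That component acts on the curvature of $c$.

## 5 Approximation of optimization problems

### 5.1 Approximation scheme

Let $X_n\subseteq X$ and $Y_n\subseteq Y$ be nested finite-dimensional subspaces with dense unions, and let $\pi_n^X$ and $\pi_n^Y$ be the orthogonal projections. Following [20], we regard the discretization error as inexactness in the infinite-dimensional algorithm. No compatibility between $X_n$ and $Y_n$ is required.

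Given a level $n$, points $x_{-1}\in X_n$ and $\lambda_0\in Y_n$, and a step size $s>0$, we implement Step 1 as follows.

**Step 1′ [Inner iteration with refinement].** Set $u=x_{k-1}$. While $q=\nabla_x\Phi(u,\lambda_k,\mu)$ satisfies $\|q\|>\omega_k$, increase $n$ if necessary until $\|\pi^X_nq\|\ge\frac12\|q\|$, and replace $u$ by $u-s\pi_n^Xq$. On termination set $x_k=u$.

In Step 2a we replace $c(x_k)$ by $\pi_n^Yc(x_k)$, after increasing $n$ until $\|(I-\pi_n^Y)c(x_k)\|\le\mu\omega_k$. This is an admissible choice of $e_k$. All iterates then lie in the discrete spaces, although the scheme presupposes that the residuals of the undiscretized problem can be evaluated at them.

**Theorem 5.1** *Let AS1–AS3 and (4.13) hold, and let $\mu\le\mu_*$. Suppose that $x_{-1}\in\mathcal B$ and $\Phi(x_{-1},\lambda_0,\mu)\le f_*+\mu^2$, which is true if $x_{-1}$ is close enough to $x_*$. Then there is $s_*>0$ such that, for $0<s\le s_*$, conclusions (i)–(iii) of Theorem 4.5 hold, and the $k$th inner iteration takes at most $C'\log(k+2)$ steps. The constants $s_*$ and $C'$ may depend on $\mu$, and $C'$ on $s$, but neither depends on $k$ or on the subspaces.*

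**Proof.** We argue by induction on $k$ and abbreviate $\varphi=\Phi(\cdot,\lambda_k,\mu)$. By the proof of Theorem 4.5, (4.10) and (4.19) hold with $\lambda=\lambda_k$ and $\Delta=C_2K_0$. The set

$$S=\{u\in\mathcal B:\varphi(u)\le f_*+\mu\Delta^2\}$$

does not meet the boundary of $\mathcal B$. It contains $x_{k-1}$, by hypothesis if $k=0$ and by (4.18) otherwise.

The vector $\lambda_k$ is within distance $\Delta$ of a convexifying vector. Hence (4.20) bounds $\|\nabla^2\varphi\|$ on $\mathcal B$ by a number $1/s_*$ independent of $k$. Along a step that starts in $S$, the function $\varphi$ therefore does not increase as long as the segment stays in $\mathcal B$. So the whole segment lies in $S$, and the step reduces $\varphi$ by at least $s\|q\|^2/8$. This gives AS4, and (4.2) for $k=0$.

Let $\varphi_{\min}$ be the minimum of $\varphi$ over $\mathcal B$. By (4.11), $\varphi-\varphi_{\min}\le C\mu\Delta^2$ on $S$. We claim that

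$$\varphi(u)-\varphi_{\min}\le C\|\nabla\varphi(u)\|^2,\qquad u\in S.$$

This is immediate if $\|\nabla\varphi(u)\|>\sqrt\mu\,\Delta$. Otherwise it follows from Lemma 4.3 and (4.7).

Each step thus multiplies $\varphi-\varphi_{\min}$ by at most $1-s/(8C)$. Before termination this difference is at least $s\omega_k^2/8$. Since $\omega_k=\mu/(k+1)^3$, the number of steps is $O(\log(k+2))$. ∎

In the setting of Theorem 4.7 with $r<a$, the accelerated version therefore attains $\|x_k-x_*\|\le\epsilon$ after

$$O\big(\epsilon^{-a/(a-r)}\log(1/\epsilon)\big)$$

gradient steps in total. Apart from the logarithm, this is the optimal order known for linear operator equations under the corresponding source condition [16]. We make no claim about the growth of the levels $n$.

### 5.2 Application to optimal control

Let $\Omega=(0,T)\times\mathbb T$, where $\mathbb T$ is the circle, with variables $(t,z)$. Let $m\ge2$ be an integer. We control the velocity $u$ of a transport equation and penalize the equation in $Y=L^2(\Omega)$:

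$$X=\{(y,u)\in H^m(\Omega)\times H^m(0,T):\ y(0,\cdot)=0\},$$

$$f(y,u)=\tfrac12\|y-y_d\|_{H^m}^2+\tfrac\beta2\|u\|_{H^m}^2,\qquad c(y,u)=\partial_ty+u\,\partial_zy-F.$$

Here $\beta>0$, $y_d\in H^m(\Omega)$ and $F\in H^{m-1}(\Omega)$. The spaces $H^s(\Omega)$, $0\le s\le m$, are part of a Hilbert scale, up to equivalence of norms.

The map $c$ is a continuous quadratic polynomial into $H^{m-1}(\Omega)$. In particular its derivative is never onto $Y$, so the theory of [20] does not apply.

Let $(y_*,u_*)$ be feasible and put $U(t)=\int_0^tu_*$. For $w\in H^m(\Omega)$, the function

$$\eta(t,z)=\int_0^tw\big(t',z-U(t)+U(t')\big)\,dt'$$

satisfies $B(\eta,0)=w$. It belongs to $H^m(\Omega)$, because this space is preserved by integration in time and by the $C^m$ shear $(t,z)\mapsto(t,z+U(t))$ and its inverse. Thus AS5 holds with $a=m-1$ and $b=m$.

Suppose now that $(y_*,u_*)$ has an adjoint state $\lambda_*$ in the dual of $H^r(\Omega)$, where

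$$r=\frac{(m-1)^2}m.$$

Since $r<m-1$, the form $(\eta,v)\mapsto\langle\lambda_*,v\,\partial_z\eta\rangle$ is compact on $X$. Hence AS6 holds as soon as the Hessian of the Lagrangian is positive on $\ker B\setminus\{0\}$, and Theorems 4.7 and 5.1 then apply. For $m\ge3$ we have $r>1$, so the adjoint state may be any finite measure on $\overline\Omega$.

## 6 Conclusion

Local convergence of the method of multipliers with a fixed penalty parameter requires neither a surjective derivative nor a multiplier in the penalty space. Under a second-order condition, with a suitable first iterate and descent in the inner iterations, it suffices that $\theta(t)K(t)$ be eventually small. When the constraint loses derivatives, this holds for multipliers in $H^{-a^2/b}$.

For the classical update, these conditions are sharp over the classes of problems that they describe. An individual problem may still behave better than its class. The growth of the discretization levels and numerical experiments remain to be studied.

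## Appendix

### A Proof of Lemma 4.4

Let $D=\|\lambda_0-\xi\|+N_k\sqrt{h(\xi)}+\delta$, and let $C$ denote absolute constants. We use two elementary facts.

First, $h\ge0$ implies $\|\nabla h\|^2\le2h$, so $\sqrt h$ is 1-Lipschitz. In particular, $\sqrt{h(\lambda_0)}\le D$.

Second, if nonnegative numbers satisfy $E_{i+1}\le(E_i^2+b_i)^{1/2}+d_i$, then by induction

$$E_k\le\Big(E_0^2+\sum_{i<k}b_i\Big)^{1/2}+\sum_{i<k}d_i. \tag{A.1}$$

We write $q_i=\nabla h(\lambda_i)$ and $\lambda_i^+=\lambda_i-\alpha q_i$.

**The case $p=\frac12$.** The descent lemma gives

$$h(\lambda_i^+)+\tfrac38\|q_i\|^2\le h(\lambda_i). \tag{A.2}$$

For a convex function with a 1-Lipschitz gradient,

$$2\langle q_i,\lambda_i-\xi\rangle\ge2h(\lambda_i)-2h(\xi)+\|q_i-\nabla h(\xi)\|^2.$$

The last term is at least $\frac34\|q_i\|^2-3\|\nabla h(\xi)\|^2\ge\frac34\|q_i\|^2-6h(\xi)$. Also $\alpha\|q_i\|^2\le\frac34\|q_i\|^2+\frac32h(\lambda_i)$. Expanding the square, we obtain

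$$\|\lambda_i^+-\xi\|^2+\tfrac12h(\lambda_i)\le\|\lambda_i-\xi\|^2+12h(\xi). \tag{A.3}$$

Let $E_i^2=\|\lambda_i-\xi\|^2+\frac i2h(\lambda_i)$. From (A.2), (A.3) and $\lambda_{i+1}=\lambda_i^++w_i$,

$$E_{i+1}\le\big(E_i^2+12h(\xi)\big)^{1/2}+\sqrt{i+2}\,\|w_i\|.$$

Thus $E_k\le CD$ by (A.1). It follows that $\|\lambda_k-\xi\|+N_k\sqrt{h(\lambda_k)}\le CD$, where for $k=0$ we use the first fact above.

For $i\ge k$ put $F_i^2=h(\lambda_i)+\frac38\sum_{k\le j<i}\|q_j\|^2$. By (A.2), $F_{i+1}\le F_i+\|w_i\|$. Hence $F_i\le CD/N_k$ for $k\le i\le m+1$. Since $\|\lambda_{m+1}-\lambda_m\|\le\frac32\|q_m\|+\|w_m\|$, the assertion follows.

**The case $p=1$.** Convexity, the descent lemma and $\alpha^2(1-\alpha)\ge\frac18$ give, for every $u\in Y$,

$$2\alpha h(\lambda_i^+)+\|\lambda_i^+-u\|^2+\tfrac18\|q_i\|^2\le2\alpha h(u)+\|\lambda_i-u\|^2. \tag{A.4}$$

Set $s_i=(i+2)/2$ and $z_i=y_i+s_i(\lambda_i-y_i)$. Then $z_0=\lambda_0$ and $z_{i+1}=y_i+s_i(y_{i+1}-y_i)$. Consequently $y_i$ and $\lambda_i$ lie in the convex hull of $z_0,\dots,z_i$.

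Choose $u=y_i+(\xi-y_i)/s_i$ in (A.4), multiply by $s_i^2$, and use the convexity of $h$. This gives

$$2\alpha s_i^2h(\lambda_i^+)+\|z_{i+1}-s_iw_i-\xi\|^2\le E_i^2+2s_ih(\xi),$$

where now $E_i^2=\|z_i-\xi\|^2+2\alpha(s_i^2-s_i)h(y_i)$. As $s_{i+1}^2-s_{i+1}\le s_i^2$ and $y_{i+1}=\lambda_i^++w_i$, we obtain

$$E_{i+1}\le\big(E_i^2+2s_ih(\xi)\big)^{1/2}+2s_i\|w_i\|.$$

By (A.1), $E_i\le CD$ for all $i\le k$. Hence $z_k$, $y_k$ and $\lambda_k$ are within $CD$ of $\xi$. Since $\lambda_k-y_k=(z_k-y_k)/s_k$, it follows that

$$\sqrt{h(y_k)}+\|\lambda_k-y_k\|\le CD/N_k,$$

again with the first fact for $k=0$.

For $i\ge k$ put $F_i^2=2\alpha h(y_i)+\|\lambda_i-y_i\|^2+\frac18\sum_{k\le j<i}\|q_j\|^2$. Use (A.4) with $u=y_i$, together with $\|\lambda_{i+1}-y_{i+1}\|\le\|y_{i+1}-y_i\|$. This gives $F_{i+1}\le F_i+2\|w_i\|$, so $F_i\le CD/N_k$ for $k\le i\le m+1$. The assertion now follows from

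$$\sqrt{h(\lambda_m)}\le2F_m,\qquad\|\lambda_{m+1}-\lambda_m\|\le F_{m+1}+\|q_m\|+\|w_m\|.\qquad∎$$

### B Proof of Theorem 4.8

**A family of problems.** Let $T_n\ge1$, $\theta_n>0$ and $K_n>0$, $n\ge1$, satisfy

$$T_n\to\infty,\qquad\theta_n\to0,\qquad\theta_nK_n\to\infty,\qquad\sum_n(K_n/T_n)^2<\infty. \tag{B.1}$$

Let $e^1,e^2$ be the unit vectors of $\mathbb R^2$, and let $P=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, whose eigenvalues are 1 and 3. Take $Y=\ell^2(\mathbb R^2)$ and $X=\ell^2(\mathbb R^2)\times\ell^2$. For $x=(v,w)$, define

$$f(x)=\tfrac12\|v\|^2+\sum_n\Big(\tfrac12w_n^2-w_n^4-\frac{K_n}{T_n}\langle e^2,Pv_n\rangle\Big),\qquad c(x)_n=\frac{Pv_n}{T_n}-\tfrac12\theta_nw_n^2\,e^1.$$

These are continuous polynomials, and $x_*=0$ is feasible.

Let $\xi_t$ have the components $K_ne^2$ if $T_n\le t$, and $0$ otherwise. Then

$$\nabla_{xx}\ell(x,\xi_t)=I\oplus\operatorname{diag}(1-12w_n^2).$$

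So AS1 and AS3 hold with $\rho=\frac15$, $\kappa=0$, $\nu=\frac14$ and $M=\frac54$.

**Breakdown.** Suppose that an infinite run with local minimizers $x_k$ exists for some $\mu$ and $\lambda_0$. Write $\lambda_{k,n}\in\mathbb R^2$ for the $n$th component of $\lambda_k$, and put $\chi_{k,n}=\theta_n\langle\lambda_{k,n},e^1\rangle$. The first- and second-order necessary conditions in the variable $w_n$ at $x_k=(v,w)$ read

$$w_n\big(1-\chi_{k+1,n}-4w_n^2\big)=0,\qquad 1-\chi_{k+1,n}-12w_n^2+\theta_n^2w_n^2/\mu\ge0.$$

If $w_n\ne0$, they imply $\theta_n^2\ge8\mu$. Hence, for all sufficiently large $n$ and all $k\ge0$,

$$w_n=0\quad\text{and}\quad\chi_{k+1,n}\le1. \tag{B.2}$$

Fix such an $n$ and put $d_k=\lambda_{k,n}-K_ne^2$. Stationarity in $v_n$ gives $v_n=-Pd_{k+1}/T_n$. Together with (1.2), this yields

$$d_k=\Big(I+\frac{P^2}{\mu T_n^2}\Big)^{-k}\big(\lambda_{0,n}-K_ne^2\big).$$

Choose $k_n=\lceil\mu T_n^2\rceil$ and let $n\to\infty$. The matrix power tends to $\exp(-P^2)$, while $K_n\to\infty$ and $\lambda_{0,n}\to0$. Therefore

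$$\frac{\chi_{k_n,n}}{\theta_nK_n}\to-\langle e^1,\exp(-P^2)e^2\rangle=\frac{\exp(-1)-\exp(-9)}2>0.$$

By (B.1), $\chi_{k_n,n}\to\infty$, which contradicts (B.2).

**Proof of (i).** Choose $T_n\to\infty$ with $\hat\theta(T_n)\hat K(T_n)\ge8^n$. Set $\theta_n=2^{-n}\hat\theta(T_n)$ and $K_n=2^{-n}\hat K(T_n)$. Then (B.1) holds.

For $\lambda=(\lambda_n)\in Y$ we have $[\lambda]\le\sup_n\theta_n|\lambda_n|$ and $\|B^*\lambda\|\ge|\lambda_n|/T_n$. The monotonicity assumptions thus give

$$\theta(t)\le\sup_n\theta_n\min(1,T_n/t)\le\hat\theta(t).$$

They also give

$$\|\xi_t\|\le\sum_{T_n\le t}K_n\le\hat K(t),\qquad t\|R(\xi_t)\|\le3t\sum_{T_n>t}\frac{K_n}{T_n}\le3\hat K(t).$$

Hence AS2 holds with $K=\|\lambda_0\|+4\hat K$.

**Proof of (ii).** Take

$$T_n=2^{an},\qquad\theta_n=2^{-na^2/b},\qquad K_n=2^{rn}/n.$$

Then (B.1) holds, because $a^2/b<r\le a$. Let $A$ act on the $n$th component as $\operatorname{diag}(2^{na/b},2^n)$.

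On that component, $A^a\preceq T_nI$ and $\theta_nA^ae^1=e^1$. So $c$ is a continuous polynomial into $H^a$. Also $A^b\succeq T_nI$, so $v_n=T_nP^{-1}y_n$, $w=0$ defines a bounded right inverse of $B$ on $H^b$. This proves AS5.

Finally, $\lambda_*=(K_ne^2)_n$ belongs to $H^{-r}$, with $\nabla_x\ell(0,\lambda_*)=0$ and $\nabla_{xx}\ell(0,\lambda_*)=I$. This proves AS6. ∎
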